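\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Last Round Convergence without Relative Entropy\\
in Repeated Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits repeated zero-sum games between a row player who runs the
multiplicative weight update and a column player who knows the payoff matrix.
Dinh, Tran-Thanh, Nguyen and Zemkoho proved that their algorithm LRCA lets the
column player drive her opponent's strategy to a minimax strategy. We give a
short, self-contained proof of this theorem in its full generality. In place of
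their analysis of relative entropy, we follow one number, the total weight of the
row player. The proof uses only compactness and the bounds
$1-u\le e^{-u}\le 1-u+u^2$, the second for $|u|\le1$. As a by-product, we bound
the column player's instant regret without assuming a fully mixed equilibrium.
\end{abstract}

\section{Introduction}

No-regret learning is a standard model of behaviour in repeated two-player
zero-sum games. When both players learn in this way, their time-averaged
strategies approach the set of minimax equilibria \citep{FS99}. The strategies
that they actually play, however, may never settle. \citet{DTNZ20} showed that one
well-informed player can repair this. In their algorithm LRCA, the column player
alternates between a minimax strategy and a small perturbation of it. Their main
theorem says that a row player who uses the multiplicative weight update (MWU)
then converges to a minimax strategy, a property called \emph{last round
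convergence}. How little is needed to prove this?

In this paper, we show that two one-line estimates are enough. The intuition is as
follows. Measure losses relative to the value of the game, and do not normalise
the MWU weights. LRCA makes the total weight fall as long as the row player is
exploitable. On the other hand, if her strategy contains a fraction $\theta$ of a
minimax strategy, then the total weight can never drop below $\theta$ times its
present value. She must therefore come close to a minimax strategy. Once she is
close, she could move away only if the total weight rose, and LRCA prevents that.

\subsection{Our contributions}

Our main contribution is a simpler proof of Theorem~5 of \citet{DTNZ20}, which is
Theorem~\ref{thm:main} below. The algorithm and the conditions on the step sizes
are unchanged, and the equilibrium need not be unique or fully mixed.

The original proof expands the relative entropy to an equilibrium over two rounds
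and shows, through a chain of eight numbered estimates, that it decreases. A second
entropy computation handles the even rounds. Passing from entropy to the strategies
themselves then takes a further fact, such as Pinsker's inequality. We use no
entropy estimate. Our descent step (Lemma~\ref{lem:weight}) concerns a single
scalar and involves no equilibrium strategy of the row player. One more inequality
(Lemma~\ref{lem:overlap}) bounds this scalar from below and also bounds the
distance to the limit, in odd and even rounds alike.

Secondly, the same lemmas bound the instant regret of LRCA against MWU in every
game, whereas Theorem~15 of \citet{DTNZ20} assumes a fully mixed minimax strategy.
We do not revisit the companion results of that paper for learners other than MWU.

\subsection{Related work}

\citet{BP18} showed that two MWU players move away from an interior equilibrium,
and \citet{MPP18} proved recurrence for regularized learning in continuous time.
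The work closest to ours is \citet{DTNZ20}, later revised as \citet{DNZT21}; our
comparisons and statement numbers refer to the 2020 text. We keep two of its ideas:
the column player's minimax strategy can be dropped from the descent estimate
because it has a favourable sign, and one should first find a limit point that is
an equilibrium. Its use of relative entropy as a potential follows \citet{FS99}.
That method goes back at least to \citet{Bregman67}, and it remains the usual way
to prove convergence of multiplicative iterations (see, e.g., \citealp{MP25}).

Our tools are also classical. Estimating the total weight from both sides is how
\citet{LW94} and \citet{FS97} bound mistakes and regret, and the quadratic bound on
the exponential is standard in such arguments \citep{AHK12}. In boosting, the
total weight is the exponential loss \citep{CSS02}. The sum
$\sum_i\sqrt{p(i)x(i)}$ in Lemma~\ref{lem:overlap} is the coefficient of
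\citet{Bhat43}. The associated Hellinger distance has recently been used by
\citet{SP26} to measure the movement of strategies between rounds. What we add is
the observation that the total weight controls this coefficient directly, which
gives last round convergence.

\subsection{Key assumptions}

We work under the following assumptions.
\begin{itemize}
\item[$A1$:] The payoff matrix is available to the column player, and both players
receive full information feedback.
\item[$A2$:] The row player runs MWU from a strategy $x_1$ whose support contains
the support of one of her minimax strategies $x^*$.
\end{itemize}
The condition on $x_1$ holds for the usual uniform start, and for any fully mixed
one. It says that $RE(x^*\|x_1)<\infty$, which \citet{DTNZ20} use implicitly. It is
also necessary for the theorem, because MWU never changes the support of a
strategy.

\subsection{Structure of the paper}

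Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} contains
the whole proof of last round convergence. Section~\ref{sec:regret} derives the
regret bound, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

Let $A$ be an $n\times m$ matrix with entries in $[0,1]$, and let $\Delta_n$ and
$\Delta_m$ be the simplices of mixed strategies. In round $t$ the players choose
$x_t\in\Delta_n$ and $y_t\in\Delta_m$, and the row player pays $x_t^\top Ay_t$ to
the column player. Put
\[
f(x):=\max_{y\in\Delta_m}x^\top Ay,\qquad v:=\min_{x\in\Delta_n}f(x).
\]
The function $f$ is continuous, $v$ is the value of the game, and $p\in\Delta_n$ is
a \emph{minimax strategy} of the row player if $f(p)=v$. Fix a minimax strategy
$y^*$ of the column player, so that every entry of $Ay^*$ is at least $v$.

Inequalities between vectors, and square roots of vectors, are taken entrywise.
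Let $B$ be obtained by subtracting $v$ from every entry of $A$. Its entries lie in
$[-1,1]$, and
\begin{equation}\label{eq:signs}
By^*\ge0,\qquad p^\top B\le0\quad\text{for every minimax strategy }p\in\Delta_n.
\end{equation}
We use $e^{-u}\ge1-u$ for all real $u$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. The
latter follows from the power series, since $\sum_{j\ge2}1/j!<1$. The relative
entropy
\[
RE(p\|x):=\sum_{i:\,p(i)>0}p(i)\log\frac{p(i)}{x(i)}
\]
is needed only to state the theorem in its original form.

\section{Last round convergence to minimax equilibrium}\label{sec:main}

Algorithm~\ref{alg:lrca} recalls LRCA. Throughout, we write
\[
c:=\max\left(\frac n4,\,2\right),\qquad g_k:=f(x_{2k-1})-v\in[0,1].
\]
Thus $g_k$ measures how exploitable the row player is in round $2k-1$.

\begin{algorithm}[ht]
\textbf{Input:} The round $t$ and, if $t$ is even, the vector $x_{t-1}^\top A$\\
\textbf{Output:} The column strategy $y_t$\\
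\If{$t=2k-1$}{$y_t:=y^*$}
\If{$t=2k$}{
choose any pure strategy $q_k\in\Delta_m$ with $x_{2k-1}^\top Aq_k=f(x_{2k-1})$\\
$\alpha_{2k}:=g_k/c$\\
$y_t:=(1-\alpha_{2k})y^*+\alpha_{2k}q_k$}
\caption{LRCA \citep{DTNZ20}}\label{alg:lrca}
\end{algorithm}

\subsection{Total weight under MWU}

We write MWU in terms of unnormalised weights.

\begin{definition}[MWU; \citealp{FS99}]\label{def:mwu}
Given $x_1\in\Delta_n$ and step sizes $\mu_t\ge0$, MWU plays $x_t=w_t/W_t$, where
\[
w_1:=x_1,\qquad w_{t+1}(i):=w_t(i)\,e^{-\mu_t(By_t)(i)},\qquad
W_t:=\sum_{i=1}^nw_t(i).
\]
\end{definition}

The usual definition has $A$ in place of $B$. The strategies $x_t$ are the same,
because the common factor $e^{\mu_tv}$ cancels on normalising. Our first lemma
shows that LRCA pushes the total weight $W_t$ down.

\begin{lemma}\label{lem:weight}
Let MWU play against LRCA. If $\mu_{2k}\le1$, then
\[
W_{2k}\le W_{2k-1}\qquad\text{and}\qquad
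W_{2k+1}\le\Bigl(1-\frac{\mu_{2k}g_k^2}{2c}\Bigr)W_{2k-1}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $By^*\ge0$. For the second, put $b:=Bq_k$ and
$\eta:=\mu_{2k}\alpha_{2k}$. Then $|b(i)|\le1$, $x_{2k-1}^\top b=g_k$ and
$0\le\eta\le g_k/2\le1$. Using $By^*\ge0$ again, we have
$\mu_{2k-1}By_{2k-1}+\mu_{2k}By_{2k}\ge\eta b$. Hence
\[
\frac{W_{2k+1}}{W_{2k-1}}
\le\sum_{i=1}^nx_{2k-1}(i)\,e^{-\eta b(i)}
\le1-\eta g_k+\eta^2
\le1-\frac{\eta g_k}{2}
=1-\frac{\mu_{2k}g_k^2}{2c}.\qedhere
\]
\end{proof}

The second lemma holds for all step sizes, whatever the column player does.

\begin{lemma}\label{lem:overlap}
Let the row player use MWU, and suppose that $x_s\ge\theta p$ for a minimax
strategy $p$ and some $\theta>0$. Then, for every $t\ge s$,
\[
\sqrt{\theta\,W_s/W_t}\;\le\;1-\tfrac12\bigl\|\sqrt{x_t}-\sqrt p\,\bigr\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $\lambda:=\theta W_s/W_t$ and $\ell:=\sum_{r=s}^{t-1}\mu_rBy_r$. Then
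$p^\top\ell\le0$ by \eqref{eq:signs}, and
$x_t(i)=(W_s/W_t)\,x_s(i)e^{-\ell(i)}\ge\lambda\,p(i)e^{-\ell(i)}$. Since
$\sqrt{x_t}$ and $\sqrt p$ are unit vectors,
\[
1-\tfrac12\bigl\|\sqrt{x_t}-\sqrt p\,\bigr\|_2^2
=\sum_{i}\sqrt{p(i)x_t(i)}
\ge\sqrt\lambda\sum_{i}p(i)e^{-\ell(i)/2}
\ge\sqrt\lambda\,\bigl(1-\tfrac12p^\top\ell\bigr)
\ge\sqrt\lambda.\qedhere
\]
\end{proof}

\subsection{Last round convergence under MWU}

We now apply Lemma~\ref{lem:overlap} twice, first at the starting point and then
near a limit point.

\begin{theorem}[{\citealp[Theorem~5]{DTNZ20}}]\label{thm:main}
Let $A$ be an $n\times m$ matrix with entries in $[0,1]$. Let the row player use
MWU, started as in $A2$, with non-increasing step sizes such that
$\sum_t\mu_t=\infty$ and $\mu_{t'}\le1$ for some $t'$. If the column player uses
LRCA, then the row player has a minimax strategy $\bar x$ such that
$x_t\to\bar x$ and $RE(\bar x\|x_t)\to0$. Moreover, $y_t\to y^*$.
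\end{theorem}

\begin{proof}
Fix $k_0$ with $2k_0\ge t'$, so that Lemma~\ref{lem:weight} applies to all
$k\ge k_0$.

\emph{Some limit point is a minimax strategy.} By $A2$, we have
$x_1\ge\theta_1x^*$ for some $\theta_1>0$. Lemma~\ref{lem:overlap} with $s=1$ and
$W_1=1$ gives $W_t\ge\theta_1$ for all $t$. Hence, by Lemma~\ref{lem:weight},
\[
\frac{\theta_1}{2c}\sum_{k\ge k_0}\mu_{2k}g_k^2
\le\sum_{k\ge k_0}(W_{2k-1}-W_{2k+1})\le W_{2k_0-1}<\infty .
\]
But $\sum_k\mu_{2k}=\infty$, because $\mu_{2k}\ge\mu_{2k+1}$ and
$\sum_t\mu_t=\infty$. So $\liminf_kg_k=0$. By compactness of $\Delta_n$, a
subsequence of $(x_{2k-1})$ converges to some $\bar x$ with $f(\bar x)=v$.

\emph{This limit point is the limit.} Let $0<\theta<1$. Far enough along the
subsequence, there is an odd $s\ge2k_0-1$ with $x_s\ge\theta\bar x$. For every
$t\ge s$, Lemma~\ref{lem:weight} gives $W_t\le W_s$, and so
Lemma~\ref{lem:overlap} gives
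\[
\bigl\|\sqrt{x_t}-\sqrt{\bar x}\,\bigr\|_2^2\le2\bigl(1-\sqrt\theta\,\bigr).
\]
As $\theta$ can be arbitrarily close to $1$, we conclude that $x_t\to\bar x$. Each
term of $RE(\bar x\|x_t)$ therefore tends to $0$. Finally $g_k\to0$, so
$y_t\to y^*$.
\end{proof}

\begin{remark}
The proof needs only that $\mu_{2k}\le1$ for large $k$ and that
$\sum_k\mu_{2k}=\infty$. Under these two conditions the step sizes need not be
monotone, and those of the odd rounds may be any non-negative numbers. Likewise,
$c$ may be any constant that is at least $2$.
\end{remark}

\section{No-instant regret}\label{sec:regret}

This section is a by-product and plays no part in the proof above. The cumulative
\emph{instant regret} of the column player is
\[
IR_T:=\sum_{t=1}^T\bigl(f(x_t)-x_t^\top Ay_t\bigr).
\]
To bound it, \citet{DTNZ20} assume that the row player has a fully mixed minimax
strategy, which forces $x_{2k}=x_{2k-1}$. We can do without this, because any
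movement between these two rounds costs weight.

\begin{theorem}\label{thm:regret}
Let the row player use MWU with uniform $x_1$ and step sizes $\mu_t\in(0,1]$, and
let the column player use LRCA. Then, for every $K\ge1$,
\[
IR_{2K}\le\log n+3\Bigl(2c\log n\sum_{k=1}^K\frac1{\mu_{2k}}\Bigr)^{1/2}.
\]
In particular, $IR_T=\mathcal O(\sqrt{n\log n}\;T^{1/2})$ for a fixed constant step
size, and $IR_T=\mathcal O(\sqrt{n\log n}\;T^{3/4})$ for $\mu_t=t^{-1/2}$.
\end{theorem}

\begin{proof}
Put $d_k:=\log(W_{2k-1}/W_{2k+1})$. Since $x_1\ge x^*/n$,
Lemma~\ref{lem:overlap} gives $W_t\ge1/n$. Together with Lemma~\ref{lem:weight},
this yields
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\frac{\mu_{2k}g_k^2}{2c}\le\sum_{k=1}^Kd_k\le\log n .
\end{equation}
The regret in round $2k-1$ is at most $g_k$, by \eqref{eq:signs}. In round $2k$,
every entry of $By_{2k}$ is at least $-\alpha_{2k}$. Thus the column player earns
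at least $v-\alpha_{2k}$, and $W_{2k+1}\le e^{\alpha_{2k}}W_{2k}$. The ratio
$\rho:=W_{2k}/W_{2k-1}$ therefore satisfies
\[
1\ge\rho\ge e^{-\alpha_{2k}-d_k}\ge1-\alpha_{2k}-d_k .
\]
From $w_{2k}\le w_{2k-1}$ we get $\rho\,x_{2k}\le x_{2k-1}$. As the entries of $A$
lie in $[0,1]$, it follows that
\[
f(x_{2k})\le\rho f(x_{2k})+1-\rho\le f(x_{2k-1})+1-\rho
\le v+g_k+\alpha_{2k}+d_k .
\]
The two rounds together thus contribute at most
$2g_k+2\alpha_{2k}+d_k\le3g_k+d_k$. Summing over $k$ and applying
\eqref{eq:budget} with the Cauchy--Schwarz inequality gives the bound. The stated
rates also hold for odd $T$, since $IR_T$ is non-decreasing in $T$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the last round convergence of MWU against LRCA from two facts about
the total weight. It falls while the row player is exploitable, and it controls
how far she can move from a minimax strategy. The same facts give no-instant regret
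in every game. A natural next step is to look for a substitute for
Lemma~\ref{lem:overlap} under other regularizers, or under bandit feedback.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{AHK12}
S.~Arora, E.~Hazan and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem[Bailey and Piliouras(2018)]{BP18}
J.~P. Bailey and G.~Piliouras.
Multiplicative weights update in zero-sum games.
In \emph{ACM Conference on Economics and Computation}, 2018.

\bibitem[Bhattacharyya(1943)]{Bhat43}
A.~Bhattacharyya.
On a measure of divergence between two statistical populations defined by their
probability distributions.
\emph{Bulletin of the Calcutta Mathematical Society}, 35:99--109, 1943.

\bibitem[Bregman(1967)]{Bregman67}
L.~M. Bregman.
The relaxation method of finding the common point of convex sets and its
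application to the solution of problems in convex programming.
\emph{USSR Computational Mathematics and Mathematical Physics}, 7(3):200--217, 1967.

\bibitem[Collins et~al.(2002)]{CSS02}
M.~Collins, R.~E. Schapire and Y.~Singer.
Logistic regression, AdaBoost and Bregman distances.
\emph{Machine Learning}, 48:253--285, 2002.

\bibitem[Dinh et~al.(2020)]{DTNZ20}
L.~C. Dinh, L.~Tran-Thanh, T.-D. Nguyen and A.~B. Zemkoho.
Last round convergence and no-instant regret in repeated games with asymmetric
information. arXiv:2003.11727, 2020.

\bibitem[Dinh et~al.(2021)]{DNZT21}
L.~C. Dinh, T.-D. Nguyen, A.~B. Zemkoho and L.~Tran-Thanh.
Last round convergence and no-dynamic regret in asymmetric repeated games.
In \emph{Algorithmic Learning Theory}, PMLR 132:553--577, 2021.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to
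boosting. \emph{Journal of Computer and System Sciences}, 55:119--139, 1997.

\bibitem[Freund and Schapire(1999)]{FS99}
Y.~Freund and R.~E. Schapire.
Adaptive game playing using multiplicative weights.
\emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108:212--261, 1994.

\bibitem[Malitsky and Posch(2025)]{MP25}
Y.~Malitsky and A.~Posch.
Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias.
arXiv:2505.02614, 2025.

\bibitem[Mertikopoulos et~al.(2018)]{MPP18}
P.~Mertikopoulos, C.~Papadimitriou and G.~Piliouras.
Cycles in adversarial regularized learning.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2018.

\bibitem[Soleymani and Piliouras(2026)]{SP26}
A.~Soleymani and G.~Piliouras.
Multiplicative optimism for constant regret in games.
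arXiv:2609.21976, 2026.

\end{thebibliography}

\end{document}
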